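# Policy Learning with Action-wise Invariance: Robustness without a Common Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant policy learning protects a contextual bandit policy against environmental shifts by restricting it to one set of covariates, given which the reward distribution of every action is stable. A covariate can, however, be a cause of the reward of one action and an unstable proxy for the reward of another. Each action may then have its own invariant set while the actions share none. We determine what can be guaranteed in this case for binary rewards. A maximin policy chooses actions in proportion to weights, each of which depends only on that action's invariant set. When these sets carry weak and independent information, the usefulness of context has a sharp threshold in the number of actions. Below the threshold, no policy beats the best constant action in the worst case. Above it, we find the asymptotic maximin value, and the entire gain requires randomization. When the test covariate distribution is unknown, we find the exact minimax regret against a benchmark based on the $m$ best actions, and show that competing with all $m$ at once costs a logarithmic factor, up to constants.

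## 1 Introduction

A policy learned from offline data is often deployed in an environment that differs from those in which the data were collected. If some variables are hidden, the relation between covariates and rewards can change, and a policy that exploited this relation can become harmful.

Saengkyongam et al. (2021) address this problem by searching for a set $S$ such that the distribution of the reward given the covariates $X^S$ is the same in all environments. They then act greedily on $X^S$. The resulting policy is never worse than the best constant action, and under further assumptions it is worst-case optimal. One of their procedures (their Section 4.4.3) tests invariance separately for each action and discards $S$ if any action fails.

Suppose that these tests accept *different sets for different actions*, and no set for all of them. We then hold a prediction of each action's reward that is valid in every environment. Can these predictions be used to choose an action?

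Choosing the largest prediction is unsafe. The event that an action wins depends on the covariates of its competitors, and for this action those covariates are unstable. In Example 1 below, every prediction is at least $0.4$, yet the greedy policy can earn $0.3$. In fact, no policy in that example that uses the context has an invariant value.

What helps is having many actions. Let each action receive a weight that depends only on its own invariant set, and choose actions in proportion to these weights. The competitors then enter only through the sum of the weights. This sum is nearly constant when it has many weakly dependent terms.

We make three contributions. First, we solve the maximin problem for arbitrary invariant sets and a given covariate distribution (Theorem 1). Second, for independent sets with weak signals, we locate the threshold at which context becomes useful, with its exact constant, and find the value above it (Theorem 2 and Corollary 1). Deterministic policies gain nothing in this regime, however many actions there are (Theorem 3). Third, we construct policies that need no information about the test environment and prove matching lower bounds (Theorems 4 and 5).

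Section 2 introduces the framework. Section 3 treats a known covariate distribution and Section 4 an unknown one. All proofs are in Appendix A.

### 1.1 Related Work

Invariant conditional distributions were used for causal discovery by Peters et al. (2016) and for generalization by Rojas-Carulla et al. (2018). Recent work on prediction studies the worst-case optimality of stable blankets (Kühne et al., 2026) and their extension to hidden variables (Xiang, 2026). For policies, Saengkyongam et al. (2024) weaken invariance of rewards to invariance of treatment effects, and we borrow their idea of taking the worst case over environments with a given covariate distribution. Their guarantees, like those of Saengkyongam et al. (2021), require one set that serves all actions. Jalaldoust et al. (2024) compute worst-case risks numerically from a known causal graph.

Minimax rules under moment constraints were derived by duality for classifier ensembles by Balsubramani and Freund (2015), and for partially calibrated forecasts by Kiyani et al. (2025). Theorem 1 uses the same method, and its objective resembles the slack function of the former paper. These characterizations leave the value implicit, and our main results concern its size. De Oliveira et al. (2021) let an adversary choose the correlation between information sources, and find that few sources need to be used. Our adversary cannot change the joint distribution of the sources, and the gain comes from using many.

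The threshold is related to the question of whether independent beliefs can all be posteriors of one binary state. Arieli et al. (2021) show that a large number of non-degenerate i.i.d. beliefs cannot, and He et al. (2021) bound their total information. The Gaussian constant in Theorem 2 is familiar from the degree-one Fourier weight of Boolean functions with small influences (Matulef et al., 2010; O'Donnell, 2014, Chapter 5). The first two parts of that theorem adapt such arguments. The converse requires a construction that matches the conditional means exactly.

The benchmark and constant in Theorem 4 come from ex-ante relaxations in mechanism design (Yan, 2011). Theorem 5 is reminiscent of the trade-off between regret to the best and to the average expert in online learning (Even-Dar et al., 2008). To our knowledge, action-specific invariant sets have not been studied before.

### 1.2 Multi-environment Contextual Bandits

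An agent observes covariates $X=(X^1,\dots,X^d)$ with values in standard Borel spaces. It draws an action $A\in\{1,\dots,K\}$, $K\ge2$, from a policy $\pi(\cdot\mid X)$, and receives a reward $R\in\{0,1\}$ that may also depend on hidden variables $U$. Let $\pi_a$ be the policy that always chooses $a$.

For our purposes, an environment $e$ is a pair $(P,y)$. Here $P$ is the distribution of $X$ and $y_a(x)=\mathbb E^{\pi_a,e}[R\mid X=x]\in[0,1]$. The value of $\pi$ in $e$ is
$$
\mathbb E^{\pi,e}[R]=\sum_{a=1}^K\mathbb E\big[\pi(a\mid X)\,y_a(X)\big].
$$
Expectations without superscripts are taken under $P$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## 2 A Framework for Action-wise Invariance

**Setting 1 (Action-wise invariance).** For each action $a$, we are given a set $S_a\subseteq\{1,\dots,d\}$ and a measurable function $q_a$ with values in $[0,1]$. Write $Z_a:=X^{S_a}$, and call $Q_a:=q_a(Z_a)$ the *score* of $a$. Every environment $(P,y)$ satisfies
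$$
\mathbb E[y_a(X)\mid Z_a]=Q_a,\qquad a=1,\dots,K. \tag{1}
$$
We denote by $\mathcal E(P)$ the set of all environments with covariate distribution $P$ that satisfy (1), and put $\mu^*:=\max_a\mathbb E Q_a$.

Since rewards are binary, (1) is exactly the invariance hypothesis $H_0(S_a,\pi_a,\mathcal E)$ of Saengkyongam et al. (2021). The functions $q_a$ can be estimated in the training environments, and we treat them as known. Our guarantees for policies also hold for rewards in $[0,1]$, because they use only (1).

Our sharp results concern the following case, the opposite extreme from a common invariant set.

**Assumption 1.** Under $P$, the variables $Z_1,\dots,Z_K$ are independent.

For other $P$, let $\rho(P)$ be the smallest $\rho\ge1$ such that
$$
\operatorname{Var}\Big(\sum_a g_a(Z_a)\Big)\le\rho\sum_a\operatorname{Var}g_a(Z_a)
$$
for all bounded functions $g_a$. If the covariates are independent and each lies in at most $k$ of the sets $S_a$, then $\rho(P)\le k$ by the variance drop lemma of Madiman and Barron (2007).

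### 2.1 Distributionally Robust Policies

**Definition 1 (Robust value).** The robust value of a policy and the maximin value are
$$
V^P(\pi):=\inf_{e\in\mathcal E(P)}\mathbb E^{\pi,e}[R],\qquad V^*(P):=\sup_\pi V^P(\pi).
$$

Constant actions give $V^*(P)\ge\mu^*$. The next result shows that the worst case has a causal meaning, and that training data need not exclude any part of $\mathcal E(P)$.

**Proposition 1.** *Let $P=P_1\otimes\dots\otimes P_d$ and $(P,y)\in\mathcal E(P)$. Consider the structural causal models*
$$
U^j\sim P_j,\qquad X^j:=h^j_e(U^j,\epsilon_j),\qquad R:=\mathbb 1\big\{\epsilon_R\le y_A(X^{S_A},U^{S_A^c})\big\},
$$
*where all $U^j$ and noise variables are independent and $\epsilon_R$ is uniform on $[0,1]$. For a suitable version of $y$, condition (1) holds for all mechanisms $h_e$, and the mechanism $X:=U$ yields the environment $(P,y)$. In every environment whose mechanisms ignore $U$, the distribution of the observed data does not depend on the choice of $y$.*

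*Proof.* See Appendix A.1.

In these models, $X^j$ is a cause of the reward of $a$ if $j\in S_a$, and a proxy for a hidden cause otherwise. Suppose that some $X^j$ plays both roles. The graph pooled over actions then contains $e\to X^j\to R$ and $e\to X^j\leftarrow U^j\to R$. No set of covariates blocks both paths, so no $d$-invariant set exists in the sense of Saengkyongam et al. (2021). Looking for policies with an invariant value does not help either.

**Proposition 2.** *Assume Setting 1 and $0<Q_a<1$ for all $a$. The value of $\pi$ is constant on $\mathcal E(P)$ if and only if each $\pi(a\mid X)$ is almost surely a function of $Z_a$. Under Assumption 1, such a policy ignores the context.*

*Proof.* See Appendix A.2.

This condition on $\pi$ has the form of coarsening at random (Gill et al., 1997).

**Example 1.** Let $S_a=\{a\}$ and $Q_a=X^a$, with the $X^a$ independent and uniform on $[0.4,0.6]$. Every constant action earns $0.5$.

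- For $K\le5$, the functions $y_a(x)=0.5+\sum_j(x^j-0.5)$ define an environment in which all policies earn $0.5$.
- For $K=2$, the environment of Appendix A.6 gives the greedy policy the value $2\int_0^1(1.2u-0.6)_+\,du=0.3$.
- For no $K$ does a deterministic policy have robust value above $0.5$ (Theorem 3).
- For $K=10^4$, choosing uniformly among the $700$ highest scores has robust value above $0.57$. As $K\to\infty$, the maximin value tends to $0.6$ (Theorems 1 and 4).

## 3 Proportional Policies for Distributional Robustness

In this section $P$ is known, for example from unlabeled test data.

**Definition 2 (Weights and envelopes).** *Weights* are bounded functions $w_a=w_a(Z_a)\ge0$, and $W:=\sum_aw_a$ is their sum. The *proportional policy* $\pi^w$ chooses $a$ with probability $w_a/W$, and acts arbitrarily if $W=0$. We put
$$
J(w):=\sum_a\mathbb E[w_aQ_a]-\mathbb E(W-1)_+.
$$
An *envelope* is a function $Y=Y(X)\in[0,1]$ such that $\mathbb E[Y\mid Z_a]\ge Q_a$ for all $a$.

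**Theorem 1.** *Assume Setting 1. For every $P$ and all weights $w$, we have $V^P(\pi^w)\ge J(w)$. Moreover,*
$$
V^*(P)=\max_wJ(w)=\min\{\mathbb EY: Y\text{ is an envelope}\}.
$$
*In particular, a proportional policy is maximin, and there is a single environment in $\mathcal E(P)$ in which no policy earns more than $V^*(P)$.*

*Proof.* See Appendix A.3.

If all $S_a$ coincide, then $Y=\max_aQ_a$ is an optimal envelope, and we recover the greedy invariant policy.

### 3.1 When Context Becomes Useful

Let $v\in(0,1)$ with $v\ge\mu^*$. By continuity, there are $\tau_a\in[0,v]$ with $\mathbb E\max\{Q_a,\tau_a\}=v$. Define
$$
g_a:=\max\{Q_a,\tau_a\}-v,\qquad \Gamma(v):=\sum_a\operatorname{Var}g_a,\qquad b(v):=\max_a\|g_a\|_\infty .
$$
Thus $\Gamma(v)$ is the total variance that remains after the low scores of each action have been raised until their mean is $v$. Let $I(v):=\varphi(\Phi^{-1}(v))$ be the Gaussian isoperimetric function.

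**Theorem 2.** *Assume Setting 1, and let $v$ be as above.*

*(i) If $\Gamma(v)>\rho(P)\,v(1-v)$, then $V^*(P)>v$.*

*(ii) Under Assumption 1, if $\Gamma(v)>I(v)^2+b(v)$, then $V^*(P)>v$.*

*(iii) For every $\kappa\in(0,1/2)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Under Assumption 1, if $v\in[\kappa,1-\kappa]$ and $\Gamma(v)\le I(v)^2-C_\kappa\sqrt{b(v)}$, then $V^*(P)\le v$.*

*Proof.* See Appendix A.4.

When $b$ is small, the maximin problem therefore reduces to comparing $\Gamma(v)$ with $I(v)^2$. For identically distributed scores, this gives an explicit solution.

**Corollary 1.** *Fix $\mu\in(0,1)$ and a bounded, centered random variable $\xi$. For large $K$, suppose that Assumption 1 holds and that $Q_a=\mu+\xi_a/\sqrt K$, with each $\xi_a$ distributed as $\xi$.*

*(i) If $\operatorname{Var}\xi<I(\mu)^2$, then $V^*(P)=\mu$ for all sufficiently large $K$.*

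*(ii) If $\operatorname{Var}\xi>I(\mu)^2$, let $\tau$ be the unique solution of $\operatorname{Var}\max\{\xi,\tau\}=I(\mu)^2$. Then*
$$
\sqrt K\,\big(V^*(P)-\mu\big)\longrightarrow\mathbb E\max\{\xi,\tau\}>0,
$$
*and the proportional policy with weights $(\xi_a-\tau)_+$ attains this limit.*

*Proof.* See Appendix A.5.

In other words, weak scores with standard deviation $s$ become useful at about $I(\mu)^2/s^2$ actions. Below this threshold, the gain is exactly zero.

### 3.2 The Need for Randomization

With a common invariant set, a deterministic policy is optimal. Here, deterministic policies can lose the whole benefit of the context.

**Theorem 3.** *Assume Setting 1 and Assumption 1. Suppose that all scores lie in an interval $[\ell,u]$ with $2(u-\ell)\le\min\{\ell,1-u\}$. Then $V^P(\pi)\le\mu^*$ for every deterministic policy $\pi$.*

*Proof.* See Appendix A.6.

The condition holds for $[0.4,0.6]$ and for $[0.02,0.03]$, for example. It involves neither $K$ nor the richness of the covariates, so continuous covariates cannot replace a random draw.

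## 4 Policies for an Unknown Covariate Distribution

We now seek a single policy for all covariate distributions. Let $N(s):=\#\{a:Q_a>s\}$ and $n(s):=\mathbb EN(s)$.

**Definition 3 (Benchmark and regret).** For $m\in\{1,\dots,K\}$, let
$$
B_m(P):=\int_0^1\min\{1,n(s)/m\}\,ds,\qquad r_m(\pi):=\sup_P\big\{B_m(P)-V^P(\pi)\big\},
$$
where the supremum is over all $P$ that satisfy Assumption 1.

By Jensen's inequality, $B_m(P)$ is at least the expected average of the $m$ largest scores. The value of the uniform policy is $B_K(P)$. For lower bounds we consider *unrestricted scores*, meaning that $d=K$, $S_a=\{a\}$ and $Q_a=X^a\in[0,1]$.

### 4.1 A Fixed Benchmark

Let $\pi^{\mathrm{top}}_m$ choose uniformly among the $m$ actions with the largest scores, breaking ties at random. For $m<K$ and $p=m/K$, put
$$
\gamma_{K,m}:=(1-p)\binom Kmp^m(1-p)^{K-m}.
$$
The Stirling bounds for binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) give
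$$
8^{-1/2}\sqrt{1/m-1/K}\le\gamma_{K,m}\le\varphi(0)\sqrt{1/m-1/K}. \tag{2}
$$

**Theorem 4.** *Assume Setting 1, and let $1\le m<K$.*

*(i) We have $r_m(\pi_m^{\mathrm{top}})\le\gamma_{K,m}$. For arbitrary $P$,*
$$
V^P(\pi^{\mathrm{top}}_m)\ge B_m(P)-\tfrac12\sqrt{\rho(P)(1/m-1/K)}.
$$

*(ii) For unrestricted scores, $\min_\pi r_m(\pi)=\gamma_{K,m}$.*

*Proof.* See Appendix A.7.

### 4.2 All Benchmarks at Once

The best choice of $m$ depends on $P$. If $P$ is known, the maximin policy earns at least $B_m(P)-\gamma_{K,m}$ for all $m$ simultaneously under Assumption 1. If $P$ is unknown, choosing $m$ from the current context is itself a selection that the environment can exploit. We instead use a softmax whose inverse temperature at score level $s$ is proportional to $\sqrt{N(s)}$:
$$
\pi^{\mathrm{ad}}(a\mid X)\;\propto\;\exp\Big(\frac1{16}\int_0^{Q_a}\sqrt{N(s)}\,ds\Big).
$$

**Theorem 5.** *Assume Setting 1.*

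*(i) For all $1\le m\le K$, we have $r_m(\pi^{\mathrm{ad}})\le192\log(\mathrm eK/m)/\sqrt m$.*

*(ii) For every $M\ge1$ there is $c_M>0$ with the following property. For unrestricted scores, every policy with $r_K(\pi)\le M/\sqrt K$ satisfies*
$$
r_m(\pi)\ge c_M\min\Big\{1,\frac{\log(K/m)}{\sqrt m}\Big\}\qquad\text{for all }1\le m\le K/2.
$$

*Proof.* See Appendix A.8.

Since regrets never exceed one, the two bounds match up to constants. In particular, no policy has regret $O(m^{-1/2})$ for all $m$ with a constant independent of $K$.

**Remark 1.** Suppose that the policies of this section are computed from fixed $[0,1]$-valued estimates of the $q_a$ with uniform error at most $\delta$. Their guarantees then lose at most $2\delta$. Indeed, $B_m$ changes by at most $\delta$, and the proofs apply (1) only to nonnegative weights of total mean one.

## 5 Conclusion

A common invariant set is not needed for a policy to use its context robustly. Invariant sets for the individual actions suffice, provided that there are enough weakly dependent actions and the policy randomizes among them. We have determined how many actions are needed, what they yield, and what it costs not to know the test covariate distribution.

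The results are at the population level, and the sharp ones assume binary rewards and independent sets. It remains open to find the exact threshold for overlapping sets, and for real-valued rewards whose full conditional distributions are invariant.

## Appendix A: Proofs

We use the convention $0/0=0$ and three published results.

**(F1)** (Sion, 1958.) For a function on a product of two compact convex sets that is affine and continuous in each argument, the max-min equals the min-max.

**(F2)** (Goldstein, 2010.) Let $G$ be a sum of independent centered variables $g_a$, and let $\Gamma=\operatorname{Var}G$. The Wasserstein-1 distance between $G$ and $\mathcal N(0,\Gamma)$ is at most $\sum_a\mathbb E|g_a|^3/\Gamma$, and hence at most $\max_a\|g_a\|_\infty$.

**(F3)** (Hoeffding, 1956.) Among sums of $K$ independent Bernoulli variables with a given mean, the binomial distribution maximizes the expectation of every convex function.

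### A.1 Proof of Proposition 1

By (1), $\mathbb E\,y_a(z,U^{S_a^c})=q_a(z)$ for almost every $z$. Redefine $y_a(z,\cdot):=q_a(z)$ at the remaining $z$. In every environment, $U^{S_a^c}$ has the same distribution and is independent of $X^{S_a}$, which gives (1). If $X=U$, the conditional mean reward of $a$ is $y_a(X)$. If the mechanisms ignore $U$, then $X$ and $U$ are independent, and the reward of $a$ given $X$ is Bernoulli with mean $Q_a$. ∎

### A.2 Proof of Proposition 2

If each $\pi(a\mid X)$ is a function of $Z_a$, the value equals $\sum_a\mathbb E[\pi(a\mid X)Q_a]$ by (1). Conversely, consider
$$
y_a:=Q_a+Q_a(1-Q_a)\big(\pi(a\mid X)-\mathbb E[\pi(a\mid X)\mid Z_a]\big).
$$
This is an environment in $\mathcal E(P)$. Its value exceeds that of the environment $y_a=Q_a$ by $\sum_a\mathbb E[Q_a(1-Q_a)\operatorname{Var}(\pi(a\mid X)\mid Z_a)]$. A constant value therefore forces all these conditional variances to vanish. Under Assumption 1, the $\pi(a\mid X)$ are then independent and sum to one, so their variances sum to zero. ∎

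### A.3 Proof of Theorem 1

Let $w\in[0,\infty)^K$, $y\in[0,1]^K$ and $\bar y:=\sum_a\pi^w(a)y_a$. Then $\sum_aw_ay_a=W\bar y$ and $\bar y\in[0,1]$, so
$$
\sum_a\pi^w(a)y_a\ge\sum_aw_ay_a-(W-1)_+. \tag{3}
$$
Taking expectations and using (1) gives $V^P(\pi^w)\ge J(w)$.

For an envelope $Y$, the functions $y_a:=YQ_a/\mathbb E[Y\mid Z_a]$ satisfy (1) and $0\le y_a\le Y$. No policy earns more than $\mathbb EY$ in this environment. Hence $J(w)\le V^*(P)\le\mathbb EY$ for all weights and envelopes.

To obtain equality, consider
$$
L(w,Y):=\mathbb EY+\sum_a\mathbb E[w_a(Q_a-Y)]
$$
for $[0,1]$-valued weights $w$ and all $[0,1]$-valued functions $Y$. Both domains are convex and weakly compact in $L^2$, and $\min_YL(w,Y)=J(w)$. By (F1), there are $w^*$ and $Y$ such that
$$
J(w^*)=\max_wL(w,Y)=\mathbb EY+\sum_a\mathbb E(Q_a-m_a)_+,\qquad m_a:=\mathbb E[Y\mid Z_a].
$$
Put $\delta_a:=(Q_a-m_a)_+/(1-m_a)\in[0,1]$ and $Y':=Y+(1-Y)\max_a\delta_a$. Then $\mathbb E[Y'\mid Z_a]\ge m_a+(1-m_a)\delta_a\ge Q_a$, so $Y'$ is an envelope. Finally,
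$$
\mathbb EY'\le\mathbb EY+\sum_a\mathbb E[(1-m_a)\delta_a]=J(w^*).\qquad∎
$$

### A.4 Proof of Theorem 2

We omit the argument $v$ from $\Gamma$, $b$ and $I$.

**Parts (i) and (ii).** Suppose that $V^*(P)\le v$. Mixing an optimal envelope with the constant $1$ gives an envelope $Y$ with $\mathbb EY=v$. Let $w_a:=(Q_a-\tau_a)_+=g_a+v-\tau_a$. Since $Q_a-v=g_a$ wherever $w_a>0$,
$$
\operatorname{Var}g_a=\mathbb E[w_a(Q_a-v)]\le\mathbb E[w_a(Y-v)]=\mathbb E[g_aY].
$$
With $G:=\sum_ag_a$, this gives $\Gamma\le\mathbb E[GY]$. The Cauchy–Schwarz inequality yields $\Gamma\le\sqrt{\rho(P)\Gamma\,v(1-v)}$, which proves (i).

Under Assumption 1, (F2) provides $\tilde G\sim\mathcal N(0,\Gamma)$ on an extended probability space with $\mathbb E|G-\tilde G|\le b$. Among $[0,1]$-valued $Y$ with mean $v$, the quantity $\mathbb E[\tilde GY]$ is maximized by the indicator of an upper tail of $\tilde G$. It is therefore at most $I\sqrt\Gamma$. Moreover, $\mathbb E[(G-\tilde G)Y]=\mathbb E[(G-\tilde G)(Y-\tfrac12)]\le b/2$. Hence
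$$
\Gamma\le I\sqrt\Gamma+b/2\le(\Gamma+I^2+b)/2,
$$
which proves (ii).

**Part (iii).** For $\beta>0$, let $\mathcal B$ be the set of tuples $f=(f_a(Z_a))_a$ of centered functions such that $\sum_a\mathbb Ef_a^2\le I^2$ and $\max_a\|f_a\|_\infty\le\beta$. For a function $Y$ with mean $v$, write $\mathcal TY:=(\mathbb E[Y\mid Z_a]-v)_a$.

**Lemma 1.** *Under Assumption 1, there are $\beta_0,C>0$, depending only on $\kappa$, such that the following holds for $\beta\le\beta_0$ and $\varepsilon:=C\sqrt\beta$. For each $f\in\mathcal B$, there is a $[0,1]$-valued $Y$ with $\mathbb EY=v$ and $f-\mathcal TY\in\varepsilon\mathcal B$.*

*Proof.* Take $\beta\le1$, and put
$$
F:=\sum_af_a,\qquad s^2:=I^2+\sqrt\beta,\qquad\eta^2:=s^2-\operatorname{Var}F\ge\sqrt\beta.
$$
Define $Y:=\Phi((F+\theta)/\eta)$, with $\theta$ chosen so that $\mathbb EY=v$. Constants in $O(\cdot)$ depend only on $\kappa$.

The function $\Phi(\cdot/\eta)$ is $\eta^{-1}$-Lipschitz, so (F2) gives $|v-\Phi(\theta/s)|\le\beta/\eta\le\sqrt\beta$. For small $\beta$, it follows that $\theta=I\Phi^{-1}(v)+O(\sqrt\beta)$.

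By independence, $\mathbb E[Y\mid Z_a]=H_a(f_a)$, where $H_a(t):=\mathbb E\,\Phi((F-f_a+t+\theta)/\eta)$. Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$, which is $\sigma^{-2}$-Lipschitz. We have $H_a'(t)=\mathbb E\varphi_\eta(F-f_a+t+\theta)$, so (F2) gives
$$
|H_a'(t)-\varphi_{s_a}(t+\theta)|\le\beta/\eta^2\le\sqrt\beta,\qquad s_a^2:=s^2-\mathbb Ef_a^2\in[I^2,I^2+\sqrt\beta].
$$
Now $\varphi_I(I\Phi^{-1}(v))=1$ by the definition of $I$, and $(\sigma,x)\mapsto\varphi_\sigma(x)$ is Lipschitz on $\{\sigma\ge I(\kappa)\}$. For a suitable $C$, we obtain $|H_a'-1|\le\varepsilon/2$ on $[-\beta,\beta]$.

The residual $f_a-H_a(f_a)+v$ is thus a centered, $(\varepsilon/2)$-Lipschitz function of $f_a$. Its variance is at most $\varepsilon^2\operatorname{Var}f_a$, and its absolute value is at most $\varepsilon\beta$. ∎

We now remove the residual by iteration. Suppose that $\varepsilon\le1/2$. Starting from $f^0=f\in\mathcal B$, let $Y_k$ be given by Lemma 1 for $f^k$, and put $f^{k+1}:=(f^k-\mathcal TY_k)/\varepsilon\in\mathcal B$. Then $f=\sum_{k\ge0}\varepsilon^k\mathcal TY_k$, with convergence in $L^\infty$. The function
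$$
Y:=(1-\varepsilon)\sum_{k\ge0}\varepsilon^kY_k
$$
takes values in $[0,1]$, has mean $v$, and satisfies $\mathcal TY=(1-\varepsilon)f$. So every element of $(1-\varepsilon)\mathcal B$ is attained exactly.

If $b=0$, the constant $v$ is an envelope. Otherwise, take $\beta=2b$. For large $C_\kappa$, the hypothesis of (iii) forces $\beta\le\beta_0$, $\varepsilon\le1/2$ and $\Gamma\le I^2-2\varepsilon\le(1-\varepsilon)^2I^2$. Hence $g\in(1-\varepsilon)\mathcal B$. We obtain a $[0,1]$-valued $Y$ with mean $v$ and $\mathbb E[Y\mid Z_a]=v+g_a\ge Q_a$, and Theorem 1 gives $V^*(P)\le v$. ∎

### A.5 Proof of Corollary 1

Part (i) follows from Theorem 2(iii) with $v=\mu$, since $\Gamma(\mu)=\operatorname{Var}\xi$ and $b(\mu)=O(K^{-1/2})$.

For (ii), the function $t\mapsto\operatorname{Var}\max\{\xi,t\}$ is Lipschitz, with derivative $-2\,\mathbb P(\xi<t)\,\mathbb E(\xi-t)_+$ almost everywhere. It therefore decreases strictly from $\operatorname{Var}\xi$ to $0$ between the essential infimum and supremum of $\xi$. So $\tau$ is unique and lies strictly between these two points, and $u^*:=\mathbb E\max\{\xi,\tau\}>0$.

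For $t>\tau$, let $v=\mu+\mathbb E\max\{\xi,t\}/\sqrt K$. Then $\Gamma(v)=\operatorname{Var}\max\{\xi,t\}<I(\mu)^2$ and $b(v)=O(K^{-1/2})$. Theorem 2(iii) gives $V^*(P)\le v$ for large $K$. Letting $t\downarrow\tau$ proves the upper bound.

For the lower bound, write $I=I(\mu)$, $z=\Phi^{-1}(\mu)$, $\bar\omega=\mathbb E(\xi-\tau)_+$ and $\delta=I/(\bar\omega\sqrt K)$. Rescaling the weights does not change the policy, so we may take
$$
w_a:=(1+z\delta)\,\frac{(\xi_a-\tau)_+}{K\bar\omega}.
$$
We have $u^*=\tau+\bar\omega$ and $\mathbb E[\xi(\xi-\tau)_+]=\bar\omega u^*+I^2$. Hence
$$
\sum_a\mathbb E[w_aQ_a]=\mu+u^*/\sqrt K+\delta(z\mu+I)+O(1/K).
$$
The sum $W$ has mean $1+z\delta$ and standard deviation $\delta+O(1/K)$, and its terms are $O(1/K)$. By (F2),
$$
\mathbb E(W-1)_+=\delta\big(z\Phi(z)+\varphi(z)\big)+O(1/K)=\delta(z\mu+I)+O(1/K).
$$
Thus $V^P(\pi^w)\ge J(w)=\mu+u^*/\sqrt K+O(1/K)$. ∎

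### A.6 Proof of Theorem 3

Let $A=A(X)$ be the chosen action, and let $p_a:=\mathbb P(A=a\mid Z_a)$. Define
$$
y_a:=\frac{(p_a+Q_a-1)_+}{p_a}\ \text{ on }\{A=a\},\qquad y_a:=\frac{\min\{Q_a,1-p_a\}}{1-p_a}\ \text{ on }\{A\ne a\}.
$$
These functions lie in $[0,1]$ and satisfy (1). With $D:=\sum_a\mathbb E\min\{p_a,1-p_a\}$, the value in this environment is
$$
\begin{aligned}
\sum_a\mathbb E(p_a+Q_a-1)_+&=\mathbb EQ_A-\sum_a\mathbb E\min\{p_aQ_a,(1-p_a)(1-Q_a)\}\\
&\le\mathbb EQ_A-D\min\{\ell,1-u\}.
\end{aligned}\tag{4}
$$

We claim that $\mathbb P(A\neq a)\le2D$ for some action $a$. The events $E_a:=\{p_a>1/2\}$ are independent, and $\sum_a\mathbb P(E_a\,\triangle\,\{A=a\})=D$. If $H$ counts how many of them occur, then $\mathbb P(H\ne1)\le D$. There are two cases.

(a) Suppose that $\mathbb P(E_a)\le1/2$ for all $a$. Then
$$
\mathbb P(H=1)\le\mathbb P(H\text{ is odd})=\tfrac12\Big(1-\prod_a\big(1-2\mathbb P(E_a)\big)\Big)\le\tfrac12.
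$$
So $2D\ge1$, and the claim is trivial.

(b) Suppose that $\mathbb P(E_a)>1/2$ for some $a$. Conditioning on the other events gives $\mathbb P(H=1)\le\mathbb P(E_a)$, so $\mathbb P(E_a^c)\le D$. Hence $\mathbb P(A\ne a)\le\mathbb P(E_a^c)+\mathbb P(E_a\cap\{A\ne a\})\le2D$.

The claim gives $\mathbb EQ_A\le\mathbb EQ_a+2(u-\ell)D$. By (4), the value is at most $\mathbb EQ_a\le\mu^*$. ∎

### A.7 Proof of Theorem 4

**The lower bound.** Let $\iota_1,\dots,\iota_K$ be independent Bernoulli variables with mean $p=m/K$. Put $H_0:=\sum_a\iota_a$, $Y:=\mathbb 1\{H_0>m\}$ and $s_i:=\mathbb E[Y\mid\iota_a=i]$. Then
$$
s_1-s_0=\binom{K-1}mp^m(1-p)^{K-1-m}=\binom Kmp^m(1-p)^{K-m}>0,
$$
and therefore
$$
\frac{\mathbb E(H_0-m)_+}m=\frac1m\sum_a\mathbb E[\iota_aY]-\mathbb EY=s_1-\mathbb EY=(1-p)(s_1-s_0)=\gamma_{K,m}. \tag{5}
$$
For unrestricted scores, let $X^a:=s_{\iota_a}$ and $y_a:=Y$ for all $a$. This environment satisfies (1) and Assumption 1, and $B_m(P)=s_1$. Every policy earns $\mathbb EY$ in it, so $r_m(\pi)\ge\gamma_{K,m}$.

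**The upper bounds.** Let $\zeta_a$ be uniform variables on $[0,1]$, independent of each other and of $X$, and break ties in favor of small $\zeta_a$. Choose $t,t'\in[0,1]$ such that the indicators
$$
\chi_a:=\mathbb 1\{Q_a>t\}+\mathbb 1\{Q_a=t,\ \zeta_a\le t'\}
$$
have a sum $H$ with mean $m$. Then $\sum_a\mathbb E[\chi_a\mathbb 1\{Q_a>s\}]=\min\{m,n(s)\}$ for every $s$, so $\sum_a\mathbb E[\chi_aQ_a]=mB_m(P)$.

The set $\{a:\chi_a=1\}$ either contains or is contained in the set of the $m$ top actions. Hence
$$
\sum_{a\text{ among the top }m}y_a\ge\sum_a\chi_ay_a-(H-m)_+.
$$
Since $\mathbb E[\chi_a\mid X]$ is a function of $Z_a$, condition (1) gives
$$
V^P(\pi^{\mathrm{top}}_m)\ge B_m(P)-\mathbb E(H-m)_+/m.
$$
Under Assumption 1, the subtracted term is at most $\gamma_{K,m}$ by (F3) and (5). In general, the law of total variance given $X$ yields
$$
\operatorname{Var}H\le\rho(P)\sum_a\operatorname{Var}\chi_a\le\rho(P)(m-m^2/K),
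$$
and $\mathbb E(H-m)_+\le\frac12\sqrt{\operatorname{Var}H}$. ∎

### A.8 Proof of Theorem 5

**Part (i).** Fix an environment that satisfies Assumption 1, and let $c=1/16$. We compare $\pi^{\mathrm{ad}}$ with the weights obtained when $N$ is replaced by $n$:
$$
w_a:=\omega(Q_a),\qquad\omega(t):=\omega_0\exp\Big(c\int_0^t\sqrt{n(s)}\,ds\Big),
$$
where $\omega_0$ is chosen so that $\mathbb EW=1$. Let $T$ have distribution $\sum_a\omega(t)\,\mathbb P(Q_a\in dt)$. By (1), $\sum_a\mathbb E[w_ay_a]=\mathbb ET$.

Fix a real $u\in(0,K]$, and put
$$
t_u:=\inf\{t\ge0:n(t)\le u\},\qquad\alpha_+:=\mathbb E(T-t_u)_+,\qquad\alpha_-:=\mathbb E(t_u-T)_+.
$$
Then $n(s)>u$ for $0\le s<t_u$, and Fubini's theorem gives $B_m(P)=\frac1m\int_0^mt_u\,du$.

*Step 1: low scores receive little weight.* We have $\sum_a\mathbb P(Q_a\ge t_u)\ge u$, so $\omega(t_u)\le1/u$. For $0\le h\le t_u$, it follows that
$$
\mathbb P(T\le t_u-h)\le K\omega(t_u-h)\le(K/u)\exp(-ch\sqrt u).
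$$
Integrating the minimum of this bound and $1$ gives $\alpha_-\le\log(\mathrm eK/u)/(c\sqrt u)$.

*Step 2: the sum of the weights.* We have $W=K\omega_0+\int_0^1N(s)\omega'(s)\,ds$ and $\operatorname{Var}N(s)\le n(s)$. Hence $\int_0^1n\omega'\le1$ and $\mathbb E|W-1|\le\int_0^1\sqrt n\,\omega'$. Below $t_u$, we use $\sqrt n\le n/\sqrt u$. Above $t_u$, we use $\sqrt{n(s)}\,\omega'(s)=c\,n(s)\omega(s)\le c\,\mathbb P(T>s)$. Together, these give
$$
\mathbb E(W-1)_+=\tfrac12\mathbb E|W-1|\le\tfrac12\big(u^{-1/2}+c\alpha_+\big).
$$

*Step 3: replacing $n$ by $N$.* The probabilities $\pi^{\mathrm{ad}}(a\mid X)$ are proportional to
$$
\tilde w_a:=w_a\exp(D_a),\qquad D_a:=c\int_{t_u}^{Q_a}\big(\sqrt{N(s)}-\sqrt{n(s)}\big)\,ds.
$$
Fix $a$ and $s$, and let $N'$ and $n'$ be $N(s)$ and $n(s)$ with action $a$ omitted. Then $N'$ is independent of $Q_a$, and
$$
|\sqrt{N(s)}-\sqrt{n(s)}|\le1+|\sqrt{N'}-\sqrt{n'}|.
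$$
The Chernoff bound and the inequality $x\log(x/n')-x+n'\ge(\sqrt x-\sqrt{n'})^2$ give $\mathbb P(|\sqrt{N'}-\sqrt{n'}|\ge h)\le2\exp(-h^2)$. Therefore
$$
\mathbb E\Big[\exp|\sqrt{N(s)}-\sqrt{n(s)}|\ \Big|\ Q_a\Big]\le\mathrm e\Big(1+2\int_{\mathbb R}\exp(h-h^2)\,dh\Big)<16.
$$
The measure $c\,ds$ on the interval between $t_u$ and $Q_a$ has mass at most one, and $x\mapsto\exp(x)-1$ is convex and vanishes at zero. By Jensen's inequality, $\mathbb E[\exp|D_a|-1\mid Q_a]\le15c\,|Q_a-t_u|$. Consequently,
$$
\sum_a\mathbb E|\tilde w_a-w_a|\le15c\,(\alpha_++\alpha_-).
$$

*Step 4: conclusion.* Apply the pointwise inequality (3) to $\tilde w$. Negative changes of the weights reduce the first term on its right side, and positive changes increase the subtracted term, each by at most their size. Thus
$$
\sum_a\pi^{\mathrm{ad}}(a\mid X)y_a\ge\sum_aw_ay_a-(W-1)_+-\sum_a|\tilde w_a-w_a|.
$$
Since $\mathbb ET=t_u+\alpha_+-\alpha_-$, Steps 1–3 show that the value of $\pi^{\mathrm{ad}}$ is at least
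$$
t_u+(1-15.5c)\alpha_+-(1+15c)\alpha_--\frac1{2\sqrt u}\ \ge\ t_u-\frac{32\log(\mathrm eK/u)}{\sqrt u}.
$$
We average over $u\in(0,m)$. The claim follows from
$$
\int_0^m\frac{\log(\mathrm eK/u)}{\sqrt u}\,du=2\sqrt m\,\big(\log(\mathrm eK/m)+2\big)\le6\sqrt m\log(\mathrm eK/m).
$$

**Part (ii).** Each $r_j$ is convex in $\pi$ and unchanged when actions and covariates are relabeled together. After averaging over relabelings, we may assume that $\pi$ is symmetric.

Fix $h\in(0,1/16]$. For $p\in[0,m/K]$, let $P_p$ be the distribution of $X^a=\frac12+h\iota_a$, where the $\iota_a$ are independent Bernoulli variables with mean $p$. Let $\theta:=\sum_a\iota_a\pi(a\mid X)$ be the probability of choosing a high score, and put $f(p):=\mathbb E_p\theta$. Then $f(0)=0$.

*Step 1: $\theta$ cannot fluctuate much.* Fix $p$, write $f=f(p)$, and let $\chi:=\mathbb 1\{\theta>f\}$. The functions
$$
y_a:=Q_a+\tfrac12(1-\iota_a)\big(\chi-\mathbb E_p[\chi\mid X^a]\big)
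$$
define an environment in $\mathcal E(P_p)$. By symmetry,
$$
\lambda:=\mathbb E_p[\pi(a\mid X)\mid\iota_a=0]=\frac{1-f}{K(1-p)}\le\frac2K.
$$
With $H:=\sum_a\iota_a$, the value of $\pi$ in this environment is
$$
\begin{aligned}
&\tfrac12+hf+\tfrac12\mathbb E_p\Big[\chi\sum_a(1-\iota_a)\big(\pi(a\mid X)-\lambda\big)\Big]\\
&\quad=\tfrac12+hf+\tfrac12\mathbb E_p\big[\chi\big(f-\theta+\lambda(H-Kp)\big)\big]\\
&\quad\le\tfrac12+hf-\tfrac14\mathbb E_p|\theta-f|+\frac{\sqrt m}{2K}.
\end{aligned}
$$
Since $B_K(P_p)\ge1/2$, this value is at least $1/2-M/\sqrt K$. Hence
$$
\mathbb E_p|\theta-f(p)|\le4hf(p)+\varepsilon,\qquad\varepsilon:=6M/\sqrt K. \tag{6}
$$

*Step 2: $f$ grows slowly.* For $p=\sin^2\vartheta$ and $p'=\sin^2\vartheta'$, the Hellinger affinity of $P_p$ and $P_{p'}$ is $\cos^K(\vartheta-\vartheta')$. Their total variation distance is therefore at most
$$
\sqrt{1-\cos^{2K}(\vartheta-\vartheta')}\le\sqrt K\,|\vartheta-\vartheta'|.
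$$
Since $\arcsin x\le2x$, we can move from $p=0$ to $p=m/K$ in $\lceil4\sqrt m\rceil\le5\sqrt m$ steps, each of total variation distance at most $1/2$.

For consecutive $p$ and $p'$, integrate $|f(p')-f(p)|\le|\theta-f(p)|+|\theta-f(p')|$ against the measure $\min\{P_p,P_{p'}\}$, whose mass is at least $1/2$. By (6),
$$
f(p')-f(p)\le8h\big(f(p)+f(p')\big)+4\varepsilon,
$$
so $f(p')\le(1+32h)f(p)+8\varepsilon$. Iterating gives
$$
f(m/K)\le240M\sqrt{m/K}\,\exp(160h\sqrt m).
$$

*Step 3: conclusion.* Take $h:=\min\{1/16,\ \log(K/m)/(640\sqrt m)\}$. If $K/m\ge(480M)^4$, then $f(m/K)\le240M(m/K)^{1/4}\le1/2$. Under $P_{m/K}$, the benchmark is $B_m=\frac12+h$, while $\pi$ earns $\frac12+hf(m/K)$ in the environment $y_a=Q_a$. Hence $r_m(\pi)\ge h/2$.

If $2\le K/m<(480M)^4$, then $\log(K/m)$ is bounded in terms of $M$, and Theorem 4(ii) and (2) give $r_m(\pi)\ge1/(4\sqrt m)$. The claim follows in both cases. ∎
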